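# NEAR-PERFECT MATCHINGS IN A LATTICE BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jerrum–Sinclair approximation scheme for the permanent is efficient when near-perfect matchings outnumber perfect ones by at most a polynomial factor. Its authors asked whether this holds for the lattices of statistical physics. It is known to hold for cubic lattices with periodic boundary, and is shown here to fail for those with smooth free boundary. Let a fixed body with $C^2$ boundary in dimension $d\ge2$ be dilated by a large number $R$. If the part of the cubic lattice inside it has a perfect matching, then the factor is at least $\exp(c\sqrt R)$.

In three dimensions the exponent $1/2$ is best possible. For a ball of radius $R$ about the centre of a lattice cell, both the factor and the mixing time of Broder's Markov chain are $\exp(R^{1/2+o(1)})$. The upper bound on the factor also holds for cubes of side $2R$ with $R$ even.

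**Key words.** permanent, perfect matchings, Markov chains, conductance, monomer-dimer systems, free boundary

**AMS(MOS) subject classifications.** 05C70, 60J10, 68W20, 82B20

## 1. Summary.

Let $G$ be a graph on $2n$ vertices that has a perfect matching, and let $M_k(G)$ be the set of its matchings with $k$ edges. This paper is about the ratio

$$\alpha(G)=|M_{n-1}(G)|/|M_n(G)|.$$

Jerrum and Sinclair [8] proved that Broder's chain [4] on $M_n(G)\cup M_{n-1}(G)$ mixes in time polynomial in $n$ and $\alpha(G)$. They also showed how to approximate $|M_n(G)|$ in such time. In their second open problem they asked whether $\alpha$ is polynomially bounded for the regular lattices of statistical physics, and singled out the three-dimensional case.

The closest earlier work is by Kenyon, Randall and Sinclair [10]. They answered the question positively for rectangular lattices with periodic boundary in every dimension, and with free boundary in dimension two. On a torus of dimension at least three, $\alpha$ has order exactly $n^2$, the lower bound being due to Taggi [17]. Other graphs have large $\alpha$ and slow chains [2], [8]. In the lattice setting, the natural suspects are the Aztec diamond and its three-dimensional relatives [5], whose flat faces each expose only one colour class.

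We show that no such contrived shape is needed. Take the cubic lattice to be $\Lambda_d=(\mathbb Z+\frac12)^d$, and identify a set of lattice points with the subgraph it induces. Theorem 2.1 states that if a fixed smooth body is dilated by a large number $R$, and the resulting lattice region has a perfect matching, then $\alpha\ge\exp(c\sqrt R)$. The simplest example is the ball

$$B_R=\{x\in\Lambda_3:|x|\le R\}.$$

It always has a perfect matching, since each of its rows has even length. Our main result, Theorem 4.1, is that for all large $R$

$$c\sqrt R\le\ln\alpha(B_R)\le C\sqrt R\,\ln^{24}R.$$

Thus $\alpha(B_R)=\exp(n^{1/6+o(1)})$. The mixing time of Broder's chain on $B_R$ has the same form, so no better analysis of that chain can make it polynomial here. This limits the methods of [8] but is not a hardness result: the later algorithm of Jerrum, Sinclair and Vigoda [9] handles every bipartite graph.

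The lower bound has a simple cause. Where the normal to the boundary is close to $(1,\dots,1)$, rounding to the lattice creates a one-coloured facet of width about $\sqrt R$. The matching beneath it is forced into nearly independent slabs, of the kind studied by Chandgotia, Sheffield and Wolfram [5]. This costs entropy, which comparatively few holes can recover.

Most of the paper concerns the upper bound. Counting short augmenting paths, as in [8, §6], cannot give a bound below $\exp(cR)$, because two holes may be at distance $R$. We know of no earlier bound $\exp(o(R))$ even for the three-dimensional cube with free boundary. We attach a potential to the holes and show that its level sets shrink quickly, by an iteration in the manner of De Giorgi and Stampacchia [16]. The main input is that a small flux through a dimer covering has only a quadratic entropy cost. We deduce this from Taggi's theorem.

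Section 2 proves the lower bound and §3 introduces the potential. In §4 we prove the main theorem from three lemmas, which are established in §§5 and 6. Section 7 lists some open problems.

Throughout, $R$ is large, and $c,C$ are positive constants that may change from line to line. A lattice point $x$ is *black* if $\sigma(x)=(-1)^{\sum\lfloor x_i\rfloor}$ equals $1$, and *white* otherwise. The set of lattice edges with exactly one end in $S$ is $\partial S$. We use the log-concavity of the matching numbers [7], [8, Thm. 5.1] in the form

$$|M_{n-k}(G)|\le\alpha(G)^k|M_n(G)|.\tag{1}$$

This remains true when matchings are counted with positive edge weights [7].

## 2. Regions with smooth boundary.

**THEOREM 2.1.** *Let $d\ge2$, and let $K\subset\mathbb R^d$ be the closure of a nonempty bounded open set with $C^2$ boundary. There is $c>0$ such that, for all large $R$ and all $x\in\mathbb R^d$, if $G=(RK+x)\cap\Lambda_d$ has a perfect matching then $\alpha(G)\ge\exp(c\sqrt R)$.*

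*Proof.* We first locate a facet. The function $\lambda(y)=\sum y_i-d/2$ takes integer values on the lattice. Let $\lambda^*$ be its maximum on the body. Choose an integer $m$ with $\lambda^*-1<m+\frac12\le\lambda^*$, and a boundary point $p$ with $\lambda(p)=m+\frac12$.

The body has inner and outer tangent balls of radius $cR$ at $p$. Since $\lambda\le\lambda(p)+1$ on the inner ball, the outward normal at $p$ makes an angle $O(R^{-1/2})$ with $(1,\dots,1)$. The two balls now show that, for a small constant $c_1$, a lattice point within $c_1\sqrt R$ of $p$ belongs to $G$ exactly when $\lambda\le m$.

Let $\rho=\lfloor c_2\sqrt R\rfloor$ with $c_2$ small enough. Choose a lattice point $o$ within $O(\rho)$ of $p$ with $\lambda(o)=m+\rho$. For $0\le j\le\rho$ put

$$A_j=\Big\{o-y: y\in\mathbb Z_{\ge0}^d,\ \sum y_i=\rho+j\Big\}\subseteq G.$$

Given a perfect matching $M$, let $u_j$ count its edges between $A_j$ and $A_{j+1}$. All neighbours of $A_0$ in $G$ lie in $A_1$, so $u_0=|A_0|$. For $j\ge1$, all but $O(\rho^{d-2})$ vertices of $A_j$ have every neighbour in $A_{j-1}\cup A_{j+1}$. Hence $u_{j-1}+u_j=|A_j|-O(\rho^{d-2})$. Since $|A_{j+1}|-|A_j|=O(\rho^{d-2})$, we obtain $u_j=O(j\rho^{d-2})$ for odd $j$.

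Let $\gamma$ be a small constant, $r=\lfloor\gamma\rho\rfloor$, and $F=A_0\cup\dots\cup A_{2r-1}$. Then $|F|\ge c\gamma\rho^d$ and $|\partial F|=O(\rho^{d-1})$. Only $O(\gamma|F|)$ edges of $M$ join different slabs $A_{2j}\cup A_{2j+1}$ of $F$, and each slab has maximum degree at most $d$.

By Bregman's theorem [3], a bipartite graph with $N$ vertices and degrees at most $d$ has at most $(d!)^{N/2d}$ perfect matchings. So a given matching of $G\setminus F$ is the restriction of at most

$$2^{|\partial F|}\,e^{O(\gamma\ln(1/\gamma))|F|}\,(d!)^{|F|/2d}\tag{2}$$

perfect matchings of $G$.

The colour classes of $F$ differ in size by at most $|\partial F|/2d$. We may therefore complete $F$ to a $2d$-regular bipartite multigraph by adding $O(|\partial F|)$ vertices and edges. By Schrijver's theorem [15], a $k$-regular bipartite multigraph on $N$ vertices has at least $(k/e)^{N/2}$ perfect matchings. Discarding the added edges, we find at least

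$$e^{-O(|\partial F|)}(2d/e)^{|F|/2}\tag{3}$$

matchings of $F$, each leaving at most $|\partial F|$ vertices uncovered.

Now $(d!)^{1/d}<2d/e$, directly for $d=2$ and from $(d!)^{1/d}\le(d+1)/2$ for $d\ge3$. So for small fixed $\gamma$, (3) exceeds (2) by a factor $e^{c\rho^d}$. Combining each restriction to $G\setminus F$ with each of these matchings of $F$ gives

$$\sum_{k\le|\partial F|}|M_{n-k}(G)|\ge e^{c\rho^d}|M_n(G)|.$$

By (1), $\alpha(G)\ge e^{c\rho}$. □

## 3. A potential for holes.

Let $G$ be any bipartite graph on $2n$ vertices with a perfect matching, with $\sigma=1$ on black vertices and $\sigma=-1$ on white ones. For $b$ black and $w$ white, let $g(b,w)$ be the number of perfect matchings of $G-b-w$, divided by $|M_n(G)|$. If $bw$ is an edge, $g(b,w)$ is the probability that a uniform perfect matching contains it. The following inequality is essentially in [9].

**LEMMA 3.1.** *If $b'$ is adjacent to $w$, then $g(b,w)g(b',w')\le2g(b,w')$.*

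*Proof.* If $b=b'$ or $w=w'$, use $g(b',w)\le1$. Otherwise take matchings with holes $\{b,w\}$ and $\{b',w'\}$. By parity, the path from $w$ in their symmetric difference ends at $b$ or at $w'$. Exchange the two matchings along this path, and add the edge $b'w$ to the second. One of the results is perfect and the other has holes $\{b,w'\}$. In each of the two cases the map is injective. □

Define the *potential* by

$$\phi(b)=\ln\max\{1,\max_wg(b,w)\},\qquad\phi(w)=\max_{b\sim w}\phi(b),$$

and put $T=\max\phi$. Then $e^T\le\alpha(G)\le n^2e^T$, and Lemma 3.1 gives

$$g(b,w)\le2e^{\phi(b)-\phi(w)}\quad\text{for all }b,w.\tag{4}$$

Call a function $\psi$ *admissible* if $\psi(b)\le\psi(w)$ for every edge $bw$. In that case $\sum_S\sigma\psi\le0$ whenever $S$ has a perfect matching. The potential and its truncations $(\phi-t)_+$ are admissible.

Fix $0<z\le1/(2n)$. For $S\subseteq G$ define the monomer-dimer partition function

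$$Y_S(\psi)=\sum_M\ \prod_{v\in S\text{ uncovered by }M}z\,e^{-\sigma(v)\psi(v)},$$

where $M$ ranges over all matchings of $S$. Clearly $Y_{S\cup S'}\ge Y_SY_{S'}$ for disjoint $S,S'$.

**LEMMA 3.2.** *We have $Y_G(\phi)\le2|M_n(G)|$, and $Y_G((\phi-t)_+)\le2Y_G(0)$ for every real $t$.*

*Proof.* Up to a common factor, weights on uncovered vertices are equivalent to edge weights. By (4), the total weight of $M_{n-1}(G)$ in $Y_G(\phi)$ is at most $2n^2z^2|M_n(G)|\le|M_n(G)|/2$. The weighted form of (1) gives the first claim.

Next we recall a correlation inequality of Heilmann and Lieb [7]. Draw two independent matchings with the weights defining $Y_G(\psi)$, and let $I_v,I'_v$ indicate that $v$ is uncovered. For $u\ne v$,

$$\frac{\partial^2\ln Y_G}{\partial\psi(u)\,\partial\psi(v)}=\tfrac12\sigma(u)\sigma(v)\,\mathbb E[(I_u-I'_u)(I_v-I'_v)].$$

Exchanging along a path of the symmetric difference preserves the joint weight. So the terms in which $u,v$ end different paths cancel. When they end the same path, the product equals $-\sigma(u)\sigma(v)$. The derivative is therefore nonpositive, and $\ln Y_G$ is submodular:

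$$Y_G(\max(\phi,t))\,Y_G(\min(\phi,t))\le Y_G(\phi)\,Y_G(t).$$

Adding a constant to $\psi$ leaves $Y_G(\psi)$ unchanged, and always $Y_G(\psi)\ge|M_n(G)|$. The second claim follows. □

**LEMMA 3.3.** *In $B_R$, every black vertex $b$ with $|b_1|=\frac12$ has $\phi(b)\le(T+\ln2)/2$.*

*Proof.* Let $v\mapsto\bar v$ be reflection in the plane $x_1=0$. It exchanges the colours, and $\bar b$ is adjacent to $b$. Hence $g(b,w)^2=g(\bar w,\bar b)g(b,w)\le2g(\bar w,w)\le2e^T$. □

## 4. The ratio for the ball.

**THEOREM 4.1.** *There are constants $c,C>0$ such that $c\sqrt R\le\ln\alpha(B_R)\le C\sqrt R\ln^{24}R$ for all large $R$.*

Before proving this we draw the algorithmic consequence. Broder's chain, in the lazy form of [8, §3], has uniform stationary distribution. Its moves delete an edge from a perfect matching, add an edge between the two holes, or shift one hole along a path of length two.

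**COROLLARY 4.2.** *On $B_R$, Broder's chain has conductance $\exp(-R^{1/2+o(1)})$ and mixing time $\exp(R^{1/2+o(1)})$.*

*Proof.* The conductance is at least $1/(16|E|\alpha^2)$ by [8, Thm. 3.6]. Let $S$ consist of the near-perfect matchings whose black hole has $x_1>0$. The symmetry $(x_1,x_2)\mapsto(-x_1,-x_2)$ shows that $|S|=|M_{n-1}|/2$. Every transition leaving $S$ involves a perfect matching or a state whose black hole has $|x_1|=\frac12$. By Lemma 3.3 there are at most $(1+n^2\sqrt{2\alpha})|M_n|$ such states. So the conductance is at most $5n^2/\sqrt\alpha$. The mixing time lies between a constant multiple of the inverse conductance and a polynomial in $n$ times its square [8, §2]. □

Write $B=B_R$ and $\ell=\ln R$, and take $z=R^{-4}$. The *depth* of a subset of $B$ is its distance from the sphere. For $r$ a power of two, a *dyadic cube* of side $r$ consists of the lattice points in $\prod_i[rk_i,rk_i+r]$, with $k_i\in\mathbb Z$. A *block* is a dyadic cube of side 2. It is *full* if it lies in $B$, and *partial* if it meets both $B$ and its complement.

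A *link* of scale $r$ is the union of two dyadic cubes of side $r$ in $B$ that share a face. It consists of $2r$ square *slices*, perpendicular to its long axis. A link is *$\rho$-steep* for $\psi$ if the average of $\psi$ over the white vertices of some slice exceeds its average over the black vertices of some slice by at least $\rho$. The two slices may coincide.

We need three lemmas, whose proofs are postponed. The first says that steep links increase the partition function.

**LEMMA 4.3.** *There is $h=h(R)\in[0,\ln6]$ such that the following hold for $S\subseteq B$ and admissible $\psi$.*

(i) $\ln Y_S(0)\le h|S|+O(1+\ell|\partial S|)$.

(ii) *If $S$ is a union of blocks, then $\ln Y_S(\psi)\ge h|S|-O(\ell|\partial S|)$.*

(iii) *If $S$ is a $\rho$-steep link of scale $r$, with $\sqrt R\,\ell\le\rho\le r$, then $\ln Y_S(\psi)\ge h|S|+c\rho^2r$.*

The second disposes of the partial blocks.

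**LEMMA 4.4.** *Let $\mathcal C$ be a union of disjoint dyadic cubes of side at least $\sqrt R\,\ell^4$, whose squared sides sum to $a^2$, where $0<a\le6R$. Let $\sqrt R\le H\le R$. Let $\psi:B\to[0,H]$ be admissible and vanish outside $\mathcal C$. Then there is a family of blocks in $\mathcal C$, including all the partial ones, whose vertices in $B$ have depth $O(\sqrt R\,\ell^6)$ and form a set $\Gamma$ with*

$$\ell^2|\Gamma|+\sum_\Gamma\sigma\psi\le Ca\sqrt R\,H\ell^{16}.$$

The third rules out thin peaks of the potential.

**LEMMA 4.5.** *Let $x\in B$, and let $\rho$ be a power of two with $\sqrt R\,\ell^2\le\rho\le R^{2/3}$. Within distance $O(\rho)$ of $x$ there is a dyadic cube in $B$, of side $\rho$ and depth at least $100\rho$, on a constant fraction of which $\phi\ge\phi(x)-O(\rho\ell)$.*

*Proof of Theorem 4.1.* The lower bound is a case of Theorem 2.1. Put $H=\sqrt R\,\ell^{24}$, and suppose for a contradiction that $T>2H+2$. Let $\delta=H/(2\ell)$, and let $\rho$ be the largest power of two not exceeding $H/\ell^3$.

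Let $a(t)^2$ be the least sum of squared sides in a cover of $\{\phi>t\}$ by dyadic cubes of side at least $\rho$. Eight cubes cover $B$, so $a(t)\le6R$. We claim that

$$a(t+\delta)\le a(t)/2\qquad\text{for }t\ge T-H.\tag{5}$$

Applying this $\lfloor\ell\rfloor$ times gives $a(T-H/2)<\rho$. Then $\{\phi>T-H/2\}$ is empty, which is the desired contradiction.

To prove (5), fix $t\ge T-H$ with $a=a(t)>0$, and put $\psi=(\phi-t)_+\le H$. By Lemma 3.3, $\psi$ vanishes at black vertices with $|x_1|=\frac12$. Let $N_r$ count the $\rho$-steep links of scale $r\ge\rho$ and depth at least $\rho$.

*Step 1: high points lie near steep links.* Let $\phi(x)>t+\delta$. Since $\rho\ell=o(\delta)$, the average of $\psi$ on the cube given by Lemma 4.5 is at least $c\delta$.

From this cube we travel towards the origin. While the current side $r$ is at most $R/1000$, pass through $O(1)$ face-adjacent cubes of side $r$ until the depth is at least $300r$, and then move to the parent cube. Once $r>R/1000$, pass through $O(1)$ cubes to one with a corner at the origin.

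Consider the links formed by consecutive cubes of equal side, by adjacent children of each parent visited, and by the last cube together with its reflection in $x_1=0$. There are $O(\ell)$ of them. All have depth at least $\rho$, and those of scale $r$ are within $O(r)$ of $x$.

On any slice, the average of $\psi$ is at least its black average and at most its white average. So in a link that is not steep, any two slice averages differ by less than $\rho$. If the last link is not steep, all its slice averages are below $\rho$. Were none of the links steep, the average on the first cube would therefore be $O(\ell\rho)=o(\delta)$.

Hence $x$ is within $O(r)$ of a steep link of some scale $r$. That neighbourhood can be covered by $O(1)$ dyadic cubes of side $r$, so

$$a(t+\delta)\le C\Big(\sum_rN_rr^2\Big)^{1/2}\le C\sum_rN_rr.\tag{6}$$

*Step 2: there are few steep links.* Fix $r$, and select $N\ge cN_r$ disjoint links among those counted by $N_r$. Let $\mathcal C$ be an optimal cover of $\{\phi>t\}$, and let $W$ be the union of $B\cap\mathcal C$ and the selected links. By convexity of the ball, $|\partial W|=O(a^2+Nr^2)$. Since $\psi$ vanishes outside $W$, Lemma 3.2 gives

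$$Y_W(\psi)Y_{B\setminus W}(0)\le Y_B(\psi)\le2Y_B(0)\le2(1+z^{-2})^{|\partial W|}Y_W(0)Y_{B\setminus W}(0).$$

The last inequality comes from deleting the matching edges in $\partial W$. Lemma 4.3(i) now yields

$$\ln Y_W(\psi)\le h|W|+O(\ell a^2+\ell Nr^2).\tag{7}$$

For a bound in the other direction, partition $W$ into the set $\Gamma$ of Lemma 4.4, the selected links, and a remainder $S$. The links are too deep to meet $\Gamma$. The remainder is a union of full blocks, with $|\partial S|=O(a^2+Nr^2+|\Gamma|)$.

The empty matching shows that $\ln Y_\Gamma(\psi)\ge-4\ell|\Gamma|-\sum_\Gamma\sigma\psi$. Applying Lemma 4.3(ii) and (iii) to the other parts, we get

$$\ln Y_W(\psi)\ge h|W|+cN\rho^2r-O(\ell a^2+\ell Nr^2+a\sqrt R\,H\ell^{16}).\tag{8}$$

Since $\ell r=o(\rho^2)$ and $a\le6R$, comparison of (7) and (8) gives

$$N_rr=O(a\sqrt R\,H\ell^{16}/\rho^2)=O(a/\ell^2).$$

There are $O(\ell)$ scales, so (6) gives $a(t+\delta)=O(a/\ell)$. This proves (5), and hence $T\le2H+2$. □

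## 5. Matchings that carry a flux.

Consider the three-dimensional torus of large even side $L$, and let $Z$ be its number of perfect matchings. We rely on the following result of Taggi [17, Thm. 2.1]. For dimension three one should use the corrected version of that paper.

**THEOREM 5.1** (Taggi). *There is $c>0$ such that, for all large even $L$, the average of $g(b,w)$ over all black $b$ and white $w$ in the torus is at least $c$.*

Fix a coordinate direction, called upward, and cut the torus between two consecutive layers. The *flux* of a perfect matching is the number of its cut edges with black lower end, minus the number with white lower end. It does not depend on the cut.

The next proof adapts the construction of low-lying states from long-range order, familiar for quantum spin systems [1], [11], to the dimer transfer matrix [13], [17].

**PROPOSITION 5.2.** *There are constants $s_0,C>0$ such that, for large even $L$ and $L^{-1/2}\le s\le s_0$, at least $Z\exp(-Cs^2L^3)$ perfect matchings of the torus have flux at least $sL^2$.*

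*Proof.* Let $\Pi$ be a layer, and $A=L^2$. For disjoint $S,S'\subseteq\Pi$, let $V(S,S')$ count the perfect matchings of $\Pi\setminus(S\cup S')$. Put $V(S,S')=0$ otherwise. Then $V$ is symmetric and $Z=\operatorname{tr}V^L$.

For $x\in\Pi$, let $a_x$ send the basis vector $S$ to $S\cup\{x\}$ if $x\notin S$, and to zero otherwise. The matrix $Va_x$ describes a layer with a hole at $x$. It too is symmetric, so

$$Va_x=a_x^*V.\tag{9}$$

Put $b=\sum_{x\in\Pi}a_x$ and $K=Vb$. For $0<t<L$, the number of near-perfect matchings with holes in layers $0$ and $t$ is

$$\operatorname{tr}(KV^{t-1}KV^{L-t-1})\le\operatorname{tr}(K^2V^{L-2})=\operatorname{tr}(V^Lbb^*).$$

To see the inequality, diagonalise $V$ and apply the weighted arithmetic-geometric mean inequality, recalling that $L$ is even.

The potential of the torus is constant by symmetry, so $g\le2$ by (4). Thus only $O(L^5Z)$ near-perfect matchings have both holes in one layer. Theorem 5.1 therefore gives $\operatorname{tr}(V^Lbb^*)\ge cA^2Z$.

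By Cauchy–Schwarz, the same holds with $b$ replaced by $\sum_{x\in X}a_x$ for one colour class $X$ of $\Pi$. Put $q_x=a_x+a_x^*$ and $q=\sum_{x\in X}q_x$. All these matrices have nonnegative entries, so $\operatorname{tr}(V^Lq^2)\ge cA^2Z$.

Let $J$ be the diagonal matrix with entries $|S\cap X|-|S\setminus X|$. Up to sign, this is the flux. Since $VJ=-JV$, the matrices $V$ and $|J|$ have a common orthonormal eigenbasis. The eigenvalues of $V$ with $\lambda^L<4^{-A}Z$ contribute at most $2^{-A}A^2Z$ to $\operatorname{tr}(V^Lq^2)$. So some vector $v$ of this basis, with $Vv=\lambda v$, satisfies

$$\lambda^L\ge4^{-A}Z,\qquad\langle v,q^2v\rangle\ge cA^2.$$

In particular $\|V\|\le4^L|\lambda|$.

Let $L^{-1/2}\le\theta\le\theta_0$, where $\theta_0$ is a small constant. As $\|q\|\le A$, the spectral measure of $q$ in $v$ gives constant mass to $|q|\ge cA$. Hence $\langle v,e^{\vartheta q}v\rangle\ge ce^{c\theta A}$ for one of the choices $\vartheta=\pm\theta$. Define

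$$E=\prod_{x\in X}(1+\vartheta a_x).$$

Regard $e=1+\vartheta a_x$ as a $2\times2$ matrix. In the positive semidefinite order, both $e^*e$ and $ee^*$ lie between $1+\vartheta q_x$ and $(1+2\theta^2)(1+\vartheta q_x)$. Taking tensor products gives

$$EE^*\succeq e^{-\theta^2A}E^*E,\qquad E^*E\succeq e^{\vartheta q-\theta^2A}.$$

Together with (9), these imply that for a constant $c_1>0$

$$\|Ev\|\ge e^{c_1\theta A},\qquad\|VEv\|=|\lambda|\,\|E^*v\|\ge|\lambda|e^{-\theta^2A/2}\|Ev\|.$$

Expand $E=E'+E''$, where $E'$ collects the products of at most $\kappa=\gamma\theta A$ of the $a_x$. For a small enough constant $\gamma$,

$$\|E'\|\le\sum_{k\le\kappa}(\theta A)^k/k!\le(e/\gamma)^\kappa\le e^{c_1\theta A/2}.$$

Since $\theta A\ge L^{3/2}$, we have $\|E'v\|\le\|Ev\|$ and $\|VE'v\|\le\frac12\|VEv\|$. Consequently

$$\|VE''v\|\ge\tfrac14|\lambda|e^{-\theta^2A/2}\|E''v\|>0.$$

Each term of $E''$ raises $J$ by more than $\kappa$. So either $v$ or $E''v$ lies in the $V$-invariant subspace $|J|\ge\kappa/2$. The trace of $V^L$ on this subspace is therefore at least $4^{-L-A}e^{-\theta^2L^3/2}Z$. It counts the perfect matchings whose flux has modulus at least $\kappa/2$, and by symmetry half of these have positive flux. Take $\theta=2s/\gamma$, and note that $A\le s^2L^3$. □

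*Proof of Lemma 4.3.* Embed $B$ in a torus of even side $L\in[3R,3R+2]$, and put $h=L^{-3}\ln Z$. Let $\mathcal F$ be a family of perfect matchings of the torus that is invariant under colour-preserving translations. Choose $M\in\mathcal F$ uniformly, and let $p_e=\Pr(e\in M)$.

Shearer's inequality [6] says that if each of several random variables belongs to $k$ of a collection of subfamilies, then the entropies of the subfamilies sum to at least $k$ times the joint entropy. Apply it to the directions in which the vertices are matched, and to the colour-preserving translates of a set $S$. If $S$ has equally many vertices of each colour, the directions on $S$ have entropy at least $|S|L^{-3}\ln|\mathcal F|$. If $\mathcal F$ contains all perfect matchings, we may use all translates, and then $S$ can be arbitrary.

Restricting $M$ to the edges inside $S$ loses at most $|\partial S|\ln2$ of this entropy. By Jensen's inequality, $\ln Y_S$ is at least the entropy of the restriction plus the expected logarithm of its weight. Writing $v_e$ for the end of $e$ in $S$, we obtain

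$$\ln Y_S(\psi)\ge\frac{|S|}{L^3}\ln|\mathcal F|-O(\ell|\partial S|)-\sum_{e\in\partial S}p_e\,\sigma(v_e)\psi(v_e).\tag{10}$$

(i) The torus has constant potential, so Lemma 3.2 gives $Y_S(0)Y_{S^c}(0)\le2Z$, where $S^c$ is the complement in the torus. Apply (10) to $S^c$, with $\psi=0$ and all perfect matchings.

(ii) Again use all perfect matchings, so that $p_e=1/6$. The last sum in (10) splits over faces of blocks. Each face has a perfect matching, so the sum is nonpositive.

(iii) Let $S'$ be the box running from one of the two slices in the definition of steepness to the other, inclusive. Orient it so that the slice with the large white average is at the bottom. Let $s=c_2\rho/r$ with $c_2$ a small constant, and let $\mathcal F$ be the family counted in Proposition 5.2.

Vertical edges have probability $p_+$ or $p_-$ according as their lower end is black or white, and $p_+-p_-\ge2s$. By reflection, all edges in a given horizontal direction have the same probability. So the side faces of $S'$ contribute nonnegatively to the right side of (10). By admissibility, the bottom and top contribute at least

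$$(p_+-p_-)\Big(\sum_{\text{white, bottom}}\psi-\sum_{\text{black, top}}\psi\Big)\ge sr^2\rho.$$

The rest of the link consists of at most two single slices, which can be perfectly matched, and a union of blocks, to which (ii) applies. Hence

$$\ln Y_S(\psi)\ge h|S|+sr^2\rho-Cs^2r^3-O(\ell r^2).$$

This suffices when $c_2$ is small, because $\ell r=o(\rho^2)$. □

## 6. The boundary of the ball.

Take the $x_1$-direction to be upward, and put $f(y)=\sqrt{R^2-|y|^2}$ for $y\in\mathbb R^2$. Let $\mathcal P_r$ be the set of dyadic squares of side $r$ in $\Lambda_2$ that lie in the disc $|y|\le0.9R$. For $P\in\mathcal P_r$, let $D(P)$ be the sum of $\sigma$ over the vertices of $B$ that lie above $P$ and have $x_1>0$. We first show that these colour imbalances are small in mean square.

**LEMMA 6.1.** *If $2\le r\le\sqrt R\,\ell^4$, then $\big(\sum_{P\in\mathcal P_r}D(P)^2\big)^{1/2}=O(R\ell^7)$.*

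*Proof.* It suffices to prove the bound $O(R\ell^3)$ for $r\le\sqrt R$. Larger squares can then be split into $O(\ell^8)$ pieces, and Cauchy–Schwarz applied.

The half-column above $y$ has $\lfloor f(y)+\frac12\rfloor$ vertices. It follows that

$$D(P)=-\tfrac12\sum_{y\in P}(-1)^{\lfloor2F(y)\rfloor},\qquad F(y)=\tfrac12\big(f(y)+y_1+y_2-\tfrac12\big).$$

The Erdős–Turán inequality [12] gives, for any positive integer $m_0$,

$$|D(P)|\le C\Big(\frac{r^2}{m_0}+\sum_{m=1}^{m_0}\frac{|S_m(P)|}m\Big),\qquad S_m(P)=\sum_{y\in P}e^{2\pi imF(y)}.\tag{11}$$

Take $m_0=\lfloor c_3R/r\rfloor$ with $c_3$ a small constant. For $m\le m_0$, let $N\ge r$ be the power of two in $[c_3R/m,2c_3R/m)$. Fix a dyadic square $P^*$ of side $N$ that meets the disc. Let $\chi$ be a fixed smooth bump, scaled to equal 1 on $P^*$ and to vanish outside the concentric square of twice the side. Put $u=\chi e^{2\pi imF}$.

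The Fourier series of $u$ satisfies

$$|\hat u(\xi)|^2\le\sum_{k\in\mathbb Z^2}\Big|\sum_y\chi(y+k)\chi(y)e^{2\pi im(F(y+k)-F(y))}\Big|.$$

Only terms with $|k|=O(N)$ occur. On the support of $\chi$, the Hessian of $f$ is negative definite with eigenvalues of order $1/R$, and the $j$th derivatives are $O(R^{1-j})$. So for $k\ne0$ the phase $m(F(y+k)-F(y))$ has gradient of order $|k|/N$, and its $j$th derivatives are $O(|k|N^{-j})$. The gradient is below $\frac14$ if $c_3$ is small.

Poisson summation and three integrations by parts now bound the inner sum by $O(N^2(1+|k|)^{-3})$. Thus $|\hat u|=O(N)$ everywhere.

Let coefficients $c_P$, for the squares $P\subseteq P^*$, satisfy $\sum|c_P|^2=1$. The Fourier series of $\sum c_P1_P$ has the form $Q(r\xi)K(\xi)$. Here $Q$ has $L^2$ norm 1, and $K$ is a product of two Dirichlet kernels of length $r$.

Divide $[0,1]^2$ into cells of side $1/r$. On each cell $\int|Q(r\xi)|\,d\xi\le r^{-2}$, and the maxima of $|K|$ on the cells sum to $O(r^2\ell^2)$. So the series has $L^1$ norm $O(\ell^2)$. By Parseval's identity and duality,

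$$\sum_{P\subseteq P^*}|S_m(P)|^2=O(N^2\ell^4).$$

There are $O(R^2/N^2)$ choices of $P^*$, so $\sum_{\mathcal P_r}|S_m(P)|^2=O(R^2\ell^4)$. Substitution in (11) gives the bound $O(r^2+R\ell^3)$. □

*Proof of Lemma 4.4.* We first construct fractional weights on blocks, and then round them at random.

For a full block $\beta$ put $\tau(\beta)=-\sum_\beta\sigma\psi\ge0$. Each edge of $\beta$ lies in a perfect matching of $\beta$, so $\psi$ varies by at most $3\tau(\beta)$ on $\beta$. Two face-adjacent full blocks are joined by edges with the black end on either side. By admissibility their intervals of values overlap, so their averages differ by at most $3\tau(\beta)+3\tau(\beta')$.

For $P\in\mathcal P_r$, *floor* $j$ consists of the blocks above $P$ with $2j<x_1<2j+2$. If these are all full, let $\tau_j(P)$ be the sum of $\tau$ over the floor, and $\psi_j(P)$ the average of $\psi$ on it. Omitting $P$ from the notation, we have

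$$|\psi_j-\psi_{j-1}|\le12r^{-2}(\tau_j+\tau_{j-1}),\qquad\sum_{v\in\text{floor }j}|\psi(v)-\psi_j|\le Cr\tau_j.\tag{12}$$

The second bound is the $L^1$ Poincaré inequality for a square grid.

Put $j(P)=\lfloor f(y_P)/2-r\ell^2\rfloor$, where $y_P$ is the centre of $P$. Since $|\nabla f|\le3$, all floors from $0$ to $j(P)+\frac34r\ell^2$ are full. Call $P$ *good* if $|D(P)|\le c_0r^2$, where $c_0\le1/48$ is a small constant.

For each good $P$ we construct weights $\eta_P\in[0,1]$ on the blocks above $P$. They equal 1 on partial blocks, are at most $\frac12$ on floor $j(P)$, vanish below that floor, and satisfy

$$\sum_{v\in B}\eta_P(v)\sigma(v)\psi(v)\le D(P)\psi_{j(P)}(P)+r^2R^{-3}.\tag{13}$$

*Case i: $r=2$, or one of the four children of $P$ is not good.* Put $\eta_P=1$ above floor $j(P)$, and $\eta_P=\frac12$ on it. Define

$$X_j=\sum_{v\text{ above floor }j}\sigma(v)\psi(v)-\tfrac12\tau_j-D(P)\psi_j.$$

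In each column, pair off the vertices above floor $j$, starting from the top. The pairs contribute nonpositively. A vertex $v$ that is left over lies just above a vertex $v'$ of the floor, and $\sigma(v)\psi(v)\le\sigma(v)\psi(v')$. The signs of the leftover vertices sum to $D(P)$. So (12) gives $X_j\le Cr\tau_j$. Moreover, since $P$ is good,

$$X_{j-1}=X_j-\tfrac12(\tau_j+\tau_{j-1})+D(P)(\psi_j-\psi_{j-1})\le X_j-\tfrac14\tau_j.$$

Therefore $X_{j-1}\le(1-c/r)\max(X_j,0)$. All the $X_j$ are polynomially bounded in $R$. Descending through $\lfloor r\ell^2/2\rfloor$ floors thus gives $X_{j(P)}\le R^{-3}$, which implies (13).

*Case ii: $r>2$ and all four children $P'$ are good.* Here $j(P')-j(P)=r\ell^2/2+O(r)$. Let $\mathcal Z$ consist, for each child $P'$, of the blocks above $P'$ in floors $j(P)$ to $j(P')$.

We compare floor averages along the following route. Descend above $P'$ to a floor chosen uniformly from the lowest $r$ floors of $\mathcal Z$, pass there from $P'$ to $P$, and descend to $j(P)$. By (12),

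$$|\psi_{j(P')}(P')-\psi_{j(P)}(P)|\le C_1r^{-2}\sum_{\beta\in\mathcal Z}\tau(\beta).$$

Let $\eta_P$ be the sum of the four $\eta_{P'}$, with an additional weight $C_1r^{-2}\sum_{P'}|D(P')|$ on $\mathcal Z$. The additional weight is at most $C_1c_0$, which is at most $\frac12$ for small $c_0$. Since $D(P)=\sum D(P')$, inequality (13) follows from the same inequality for the children.

We now estimate the *mass* $\sum_{v\in B}\eta_P(v)$. A square of side 2 contributes $O(\ell^2)$. Any larger square reached by the recursion adds $O(r\ell^2\sum_{P'}|D(P')|)$. In Case i this is because some child is not good.

Let $r_0$ be the largest power of two not exceeding $\sqrt R\,\ell^4$. By Lemma 6.1, every square in $\mathcal P_{r_0}$ is good. We use those that lie in the projection of $\mathcal C$. This projection contains at most $a^2/r^2$ dyadic squares of side $r\le r_0$. By Lemma 6.1 and Cauchy–Schwarz, their values $|D(P)|$ sum to $O(aR\ell^7/r)$.

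The total mass is therefore $O(a^2\ell^2+aR\ell^{10})=O(aR\ell^{10})$. The right sides of (13) for the squares of side $r_0$ have absolute values summing to $O(a\sqrt R\,H\ell^3)$.

Repeat the construction for all six directions $\nu=\pm e_i$. Fix a Lipschitz partition of unity $(\theta_\nu)$ on the unit sphere, with $\theta_\nu$ supported where $x\cdot\nu>\frac12$. Multiply each $\eta_P$, for $P$ of side $r_0$, by $\theta_\nu(x_P/R)$, where $x_P$ is the point of the sphere over $y_P$ in direction $\nu$. Let $\eta$ be the sum of all these functions.

The support of $\eta_P$ in $B$ is within $O(\sqrt R\,\ell^6)$ of $x_P$. With $\zeta=R^{-1/2}\ell^6$, it follows that $\eta\le1+O(\zeta)$ everywhere, and that $\eta=1+O(\zeta)$ on the partial blocks in $\mathcal C$.

Reset $\eta$ to 1 on those partial blocks, to $\min(\eta,1)$ elsewhere in $\mathcal C$, and to 0 outside $\mathcal C$. The mass remains $O(aR\ell^{10})$, and $\sum\eta\sigma\psi$ changes by

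$$O(\zeta H\cdot aR\ell^{10})=O(a\sqrt R\,H\ell^{16}).$$

Include each block with probability $\eta$. The required inequality holds in expectation, and hence for some choice. □

For the remaining lemma we need a quantitative form of Hall's condition. Call $U\subseteq B$ *closed* if it contains all neighbours in $B$ of its black vertices. Let $k(U)$ be its number of white vertices minus its number of black ones.

**LEMMA 6.2.** *A closed set $U$ of diameter at most $R^{3/4}$ has $O(\sqrt R\,k+k^{3/2})$ white vertices, where $k=k(U)$.*

*Proof.* The argument does not depend on which colour is called black. So by symmetry we may assume that $U$ contains a point $p$ with $p_1\ge p_2\ge p_3\ge0$. The map $b\mapsto b-e_1$ then sends the black vertices of $U$ into $U$. Thus exactly $k$ white vertices $w\in U$ have $w+e_1\notin U$. Call these *exits*.

A *walk* steps upward from white vertices, and to any neighbour in $B$ from black ones. If it starts in $U$, it stays there until it visits an exit. In particular, a walk from $U$ that ends at the white top of a column of $B$ must visit an exit.

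Let $U'$ be the set of white vertices of $U$ with depth at most $\sqrt R$. We show that $|U'|=O(\sqrt R\,k)$. It suffices to give each $v\in U'$ a random walk to a white top, so that the expected number of walks visiting any one vertex is $O(\sqrt R)$.

*Case i: $p_1-p_3\ge R/100$.* Go straight up to the top, which takes $O(\sqrt R)$ steps. If the top is black, alternate steps towards the plane $x_3=0$ with upward steps. Each such pair increases $|x|^2$ by at least $cR$, so the walk is stopped at a white top after $O(1)$ pairs. A given vertex is visited only from $O(1)$ columns, and hence by $O(\sqrt R)$ walks.

*Case ii: $p_1-p_3<R/100$.* Make $j$ pairs of steps $(e_1,-e_3)$, stopping early if a white top is reached, and then go straight up. The colour of the top of the final column is determined by the parity of $\lfloor\omega(j)\rfloor$, where

$$\omega(j)=f(v_2,v_3-j)-j+\tfrac12.$$

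For $0\le j\le j_0=C_2\sqrt R$ we have $|\omega'|\le1/10$, and $-\omega''$ is of order $1/R$. Near one end of this range there is therefore an interval of length $cj_0$ on which $\mu\le|\omega'|\le2\mu$, for some $\mu\ge cj_0/R$. If $C_2$ is large, $\lfloor\omega\rfloor$ runs there through many consecutive values, in stretches of comparable length.

So a constant fraction of the integers $j\le j_0$ give a white top, and we choose uniformly among them. For fixed $j$, the walks are initial parts of translates of one path of length $O(\sqrt R)$. Thus a given vertex is visited from $O(\sqrt R)$ starting points. There are $O(\sqrt R)$ values of $j$, each chosen with probability $O(1/\sqrt R)$. This gives the required bound.

Finally, let $w$ be a white vertex of $U\setminus U'$, and let $u$ be one of $2e_1$, $e_1+e_2$, $e_1+e_3$. The points $w,w+u,w+2u,\dots$ stay in $U$ until they reach an exit or leave $B$. Hence this line contains an exit or at least $c\sqrt R$ points of $U'$. So there are $O(k)$ such lines in each of the three directions.

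The three vectors form a basis of the lattice of colour-preserving translations. The Loomis–Whitney inequality [14] bounds the squared size of a subset of $\mathbb Z^3$ by the product of the sizes of its three coordinate projections. So there are $O(k^{3/2})$ such vertices $w$. □

*Proof of Lemma 4.5.* By (4) and a union bound, some perfect matching $M$ has $\phi(w)-\phi(b)\le4\ell$ on each of its edges $bw$. Let $U_0$ be the least closed set containing $x$. Let $U_{j+1}$ be the least closed set containing $U_j$ and the $M$-partners of its white vertices. Then $U_j$ is within distance $2j+1$ of $x$, and $\phi\ge\phi(x)-4\ell j$ on $U_j$.

Let $u_j$ count the white vertices of $U_j$. As $U_{j+1}$ has at least $u_j$ black vertices, Lemma 6.2 gives, for $j=O(\rho)$,

$$u_{j+1}-u_j\ge k(U_{j+1})\ge c\min\big(u_{j+1}/\sqrt R,\ u_{j+1}^{2/3}\big).$$

So $u_j$ reaches $R^{3/2}$ in $O(\sqrt R\,\ell)$ steps, after which $u_j^{1/3}$ grows by at least a constant at each step. For $j=C_3\rho$ we thus have $u_j\ge cj^3$, with $c$ independent of $C_3$.

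Only $O(j^2\rho)$ points within distance $2j+1$ of $x$ have depth below $102\rho$. If $C_3$ is large, at least half of $U_j$ is deeper than this. That half is covered by $O(1)$ dyadic cubes of side $\rho$, one of which is as required. □

The proof of Theorem 4.1 is now complete. The cube needs less work.

**COROLLARY 6.3.** *For even integers $R$, we have $\ln\alpha(\Lambda_3\cap[-R,R]^3)=O(\sqrt R\ln^{24}R)$.*

*Proof.* Measure depth from the boundary of $[-R,R]^3$. There are no partial blocks, so Lemma 4.4 holds with $\Gamma$ empty.

For Lemma 6.2, note that $1_U$ is admissible and that $k(U)=\sum_\beta\tau(\beta)$. Each block split by $U$ contributes at least 1 to this sum. A block inside $U$ cannot share a face with a block of the cube disjoint from $U$. Since $U$ has small diameter, every axis-parallel row of blocks that meets $U$ therefore contains a split block. The Loomis–Whitney inequality gives $|U|=O(k^{3/2})$. The other proofs are unchanged. □

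## 7. Miscellaneous remarks and open problems.

(i) The lower bound also obstructs the second algorithm of [8], which samples monomer-dimer configurations with a common edge weight $\lambda$. A perfect matching has probability at most $\lambda/\alpha$ in that distribution. On the regions of Theorem 2.1, no polynomial weight makes this probability inverse polynomial.

(ii) We have not settled whether $\alpha$ is polynomial for the three-dimensional cube with free boundary. We expect that it is, since the cube has no one-coloured facets. Our argument stops at $\sqrt R$ because the gain $\rho^2r$ from a steep link must exceed the cost $\ell r^2$ of cutting it out.

(iii) The power 24 in Theorem 4.1 has not been optimised. Is $\ln\alpha(B_R)=O(\sqrt R)$?

(iv) The upper bound is proved only in three dimensions. The disc may behave differently, since in two dimensions the colour imbalance along long arcs appears to matter. Estimating that imbalance is akin to the Gauss circle problem.
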